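# Learning Gradients with Local Weights Is as Hard as Solving Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Zhou (2006) learn a gradient from $m$ samples by solving a linear system with up to $m(m-1)$ unknowns, and they ask for a method that finds the components separately. We relate this question to the ratio of the diameter $\Delta$ of the inputs to the bandwidth $s$ of the Gaussian weights. Consider polynomially conditioned problems with at most $m$ variables. If $\Delta^2/s^2=o(\log m)$, an iteration that is separable up to a correction of rank at most $m$ reaches polynomial accuracy in $m^{\omega+o(1)}$ operations, given any kernel matrix. Here $\omega$ is an exponent of matrix multiplication. If $\Delta^2/s^2$ may be a large multiple of $\log m$, then for linear, polynomial and Gaussian kernels, computing the estimator to relative error $1/5$ solves arbitrary polynomially conditioned linear systems with $m^{2-o(1)}$ nonzero entries. Unless such systems have a truly subquadratic algorithm, the worst-case exponent is then at least $4$, which excludes fast separable methods. The same conditional bound holds for linear matrix equations with three terms.

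**Keywords:** gradient learning, Tikhonov regularization, reproducing kernel Hilbert space, sparse linear systems, linear matrix equations

## 1. Introduction

When a response depends on many variables, its gradient shows which variables matter and how they act together. Mukherjee and Zhou (2006) estimate this gradient by Tikhonov regularization. Their loss couples the $n$ components, so $m$ samples lead to a linear system of order $mn$. They reduce the order to at most $m(m-1)$, after which Gaussian elimination takes $O(m^6)$ operations. Their Remark 6 asks for a separable method, one that treats the components one at a time.

We study how far this computation can be improved. We first recall the estimator and then describe the problem with which we compare it.

### 1.1 Learning the Gradient

Let $K$ be a Mercer kernel on a compact subset of $\mathbb R^n$, with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and $\lambda,s>0$, the estimator is

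$$\vec f_{\mathbf z,\lambda}=\arg\min_{\vec f\in\mathcal H_K^n}\Big\{\frac1{m^2}\sum_{i,j=1}^m w_{ij}\big(y_i-y_j+\vec f(x_i)\cdot(x_j-x_i)\big)^2+\mu\|\vec f\|_K^2\Big\},\tag{1}$$

where $w_{ij}=e^{-|x_i-x_j|^2/(2s^2)}$ and $\mu=\lambda s^{n+2}$. This is scheme (7) of Mukherjee and Zhou with the objective multiplied by $s^{n+2}$. Variables are ranked by the norms $\|(\vec f_{\mathbf z,\lambda})_\ell\|_K$.

Put $\Delta=\max_{i,j}|x_i-x_j|$ and $\kappa^2=\max_iK(x_i,x_i)$, which we assume positive. Two quantities describe an instance:

$$B=\frac{\Delta^2}{s^2},\qquad \chi=2+\frac{\kappa^2\Delta^2}{\mu}.$$

The first measures how local the weights are. The second bounds the condition number of (1).

**Definition 1** *An $\varepsilon$-solution of (1) is a list $c_1,\dots,c_m\in\mathbb R^n$ such that $\vec g=\sum_ic_iK_{x_i}$ satisfies $\|\vec g-\vec f_{\mathbf z,\lambda}\|_K\le\varepsilon\|\vec f_{\mathbf z,\lambda}\|_K$.*

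We count real arithmetic operations, comparisons, square roots and exponentials at unit cost. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. They can then be inverted at the same cost (Bunch and Hopcroft, 1974). One may take $\omega=2.38$ (Coppersmith and Winograd, 1990).

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the induced operator norms, and $\circ$ for the entrywise product.

### 1.2 Sparse Linear Systems

**Definition 2** *An $(N,c)$-system is a square real system $Av=b$ in which $A$ has at most $N$ nonzero entries, $\|A\|\le1$, $\|A^{-1}\|\le N^c$ and $|b|=1$. Solving it to relative error $\varepsilon$ means finding $\hat v$ with $|\hat v-v|\le\varepsilon|v|$.*

Conjugate gradients applied to the normal equations solve such a system in $O(N^2)$ operations. We know of no general algorithm with a smaller exponent. The bounds of Peng and Vempala (2021) and Nie (2022), which also account for precision, are larger. Our reductions are unconditional. To read them as lower bounds we use the following unproved hypothesis, which is of the kind considered by Bafna and Vyas (2021).

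**(H)** *For every $\delta>0$ there is $c$ such that no algorithm solves all $(N,c)$-systems to relative error $1/N$ in $O(N^{2-\delta})$ operations.*

**Remark 3** *Dong and Zhou (2008) and Guo (2010) avoid the large system by replacing (1) with gradient descent schemes. Ye and Xie (2012) use a splitting method for a sparse variant. As solvers for (1), unpreconditioned first-order methods have standard iteration bounds that grow as a power of $\chi$. The bound in Section 2 is logarithmic in $\chi$. Preconditioning by Kronecker products, on which it rests, is classical (Van Loan and Pitsianis, 1993; Simoncini, 2016).*

**Remark 4** *The closest hardness result is that of Kyng and Zhang (2017), who reduce general linear systems to several structured sparse families. The system behind (1) is dense and built from a few $m\times m$ matrices, and we must fit $N$ arbitrary coefficients into about $\sqrt N$ samples. Backurs et al. (2017) give conditional lower bounds for kernel ridge regression. Alman and Song (2023) find a transition at a similar logarithmic scale for attention matrices. Those bounds use a different hypothesis and are quadratic in the number of points, whereas ours is quartic. We know of no earlier computational lower bound for (1).*

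### 1.3 Overview

Section 2 gives a nearly separable method. For $n\le m$ and polynomially bounded $\chi/\varepsilon$, it costs $m^{\omega+o(1)}$ when $B=o(\log m)$, and at most $m^{2+\omega+o(1)}$ for any $B$.

Section 3 reduces every $(N,c)$-system to a three-term equation in matrices of order $N^{1/2+o(1)}$. Section 4 realizes that equation as an instance of (1) with $B=O(\log m)$. Under (H), the worst-case exponent therefore rises from at most $\omega$ to at least $4$ at the bandwidth scale

$$s\asymp\Delta/\sqrt{\log m}.$$

Section 5 lists what remains open.

## 2. A Nearly Separable Method

Let $t_i=x_i-\frac1m\sum_jx_j$, and let $\mathcal V\subset\mathcal H_K^n$ be the span of the $m^2$ functions $t_jK_{x_i}$. For $u_{ij}=(x_j-x_i)K_{x_i}\in\mathcal V$, the reproducing property gives $\langle\vec f,u_{ij}\rangle_K=\vec f(x_i)\cdot(x_j-x_i)$. Hence $\vec f_{\mathbf z,\lambda}$ is the solution in $\mathcal V$ of

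$$H\vec f=\frac1{m^2}\sum_{i,j}w_{ij}(y_j-y_i)u_{ij},\qquad H=\mu I+\frac1{m^2}\sum_{i,j}w_{ij}\langle\cdot,u_{ij}\rangle_K\,u_{ij}.\tag{2}$$

Note that $\mu I\preceq H\preceq\chi\mu I$. Define $\Sigma,\Theta:\mathcal V\to\mathcal V$ and $U:\mathbb R^m\to\mathcal V$ by

$$\Sigma\vec f=\frac1m\sum_jt_jt_j^T\vec f,\qquad\Theta\vec f=\frac1m\sum_i\vec f(x_i)K_{x_i},\qquad U\beta=\frac1{\sqrt m}\sum_i\beta_it_iK_{x_i}.$$

The operators $\Sigma$ and $\Theta$ are self-adjoint and commute. Their spectra lie in $[0,\Delta^2]$ and $[0,\kappa^2]$. Since $\sum_jt_j=0$, replacing all weights by one turns $H$ into

$$H_1=\mu I+\Sigma\Theta+UU^*.$$

With $\psi(t)=t^2/(1+t)^4$, set

$$S=\frac1\mu\sum_{a=0}^{\lfloor\log_2\chi\rfloor}\psi\Big(2^{-a}\big(I+\kappa^2\Sigma/\mu\big)\Big)\big(I+2^a\Theta/\kappa^2\big)^{-1}.\tag{3}$$

In the principal axes of the inputs $\Sigma$ is diagonal. There $S$ acts on each component separately, as a combination of scalar kernel ridge solves.

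**Algorithm 1.** Run conjugate gradients on (2), starting from zero, with the preconditioner $P=S^{-1}+UU^*$. Apply its inverse by the Woodbury formula

$$P^{-1}=S-SU(I_m+U^*SU)^{-1}U^*S.$$

Thus $P^{-1}$ is separable apart from a term of rank at most $m$.

**Theorem 5** *Let $K$ be any Mercer kernel, with the matrix $\mathbf K=(K(x_i,x_j))$ given, and let $0<\varepsilon<1$. Algorithm 1 finds an $\varepsilon$-solution of (1) in*

$$O\Big(nm^{\omega-1}+m^\omega\log\chi\cdot\min\big\{m^2,\ e^{B/4}\log(\chi/\varepsilon)\big\}\Big)$$

*operations.*

**Proof** We bound the number of iterations and then the cost of each.

*Step 1.* Let $(\sigma,\theta)$ be a joint eigenvalue of $(\Sigma,\Theta)$. Put $u=1+\kappa^2\sigma/\mu\in[1,\chi]$, $\theta'=\theta/\kappa^2\in[0,1]$ and $r_a=2^{-a}u$. Then

$$\mu+\sigma\theta\le\mu(1+u\theta')\le2(\mu+\sigma\theta).$$

The ratio $(1+u\theta')/(1+2^a\theta')$ lies between $1$ and $r_a$, and one of the $r_a$ lies in $[1,2)$. Therefore

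$$\frac4{81}=\psi(2)\le\sum_a\psi(r_a)\frac{1+u\theta'}{1+2^a\theta'}\le\sum_{r_a<1}r_a^2+\sum_{r_a\ge1}\frac1{r_a}\le4.$$

It follows that $\frac2{81}(\mu I+\Sigma\Theta)^{-1}\preceq S\preceq4(\mu I+\Sigma\Theta)^{-1}$, and so $\frac14H_1\preceq P\preceq\frac{81}2H_1$. The weights lie in $[e^{-B/2},1]$, which gives $e^{-B/2}H_1\preceq H\preceq H_1$. The preconditioned condition number is thus at most $\rho=162e^{B/2}$.

After $k$ iterations, conjugate gradients have relative error at most $2\big((\sqrt\rho-1)/(\sqrt\rho+1)\big)^k$ in the norm defined by $H$. They are exact after at most $\dim\mathcal V\le m^2$ iterations (Saad, 2003). Passing to $\|\cdot\|_K$ loses a factor of at most $\sqrt\chi$. This gives the minimum in the statement.

*Step 2.* Represent $\vec f=\sum_{i,j}\alpha_{ij}t_jK_{x_i}$ by the $m\times m$ matrix $\alpha$, and let $G=(t_i\cdot t_j)$. Then

$$\vec f(x_i)\cdot t_j=(\mathbf K\alpha G)_{ij},\qquad\langle\vec f,\vec f'\rangle_K=\operatorname{tr}(\alpha^T\mathbf K\alpha'G).$$

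So inner products and applications of $H$, $U$ and $U^*$ cost $O(m^\omega)$.

Each term $\varphi_1(\Sigma)\varphi_2(\Theta)$ of (3) acts by $\alpha\mapsto\varphi_2(\mathbf K/m)\,\alpha\,\varphi_1(G/m)$, and

$$U^*\varphi_1(\Sigma)\varphi_2(\Theta)U=\frac1m\big[G\varphi_1(G/m)\big]\circ\big[\mathbf K\varphi_2(\mathbf K/m)\big].$$

The functions $\varphi_1,\varphi_2$ are rational of bounded degree, with negative poles. Hence forming $(I_m+U^*SU)^{-1}$ and applying $P^{-1}$ each cost $O(m^\omega\log\chi)$. Finally, $G$, the weights and the coefficients $c_i=\sum_j\alpha_{ij}t_j$ cost $O(m^\omega+nm^{\omega-1})$. ■

The code of Mukherjee and Zhou takes $s$ to be a median of the pairwise distances. If this median is comparable to the diameter, then $B=O(1)$. In that case, even with ordinary matrix multiplication, Theorem 5 replaces $m^6$ by $m^3$ up to logarithmic factors.

## 3. Reducing Sparse Systems to Three Terms

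From now on $c$ is fixed and $N$ is large. We write $\mathrm{poly}$ for a factor bounded by a power of $N$ whose exponent depends only on $c$.

Linear matrix equations with two terms can be solved in cubic time by Schur decompositions (Bartels and Stewart, 1972). Equations with more terms have resisted such methods (Simoncini, 2016). The next theorem shows that a third term already brings in all polynomially conditioned sparse systems.

**Theorem 6** *From an $(N,c)$-system with solution $v$ one can construct, in $N^{1+o(1)}$ operations, an equation*

$$\mathcal M(X):=X+L_2XR_2+L_3XR_3=ge^T\tag{4}$$

*in $D\times D$ matrices, where $\sqrt N\le D\le N^{1/2+o(1)}$ and $g,e$ are coordinate vectors. It has the following properties.*

1. *The map $\mathcal M$ is invertible, and $\|\mathcal M^{-1}\|,\|L_t\|,\|R_t\|\le\mathrm{poly}$.*
2. *The solution $X^*$ satisfies $|X^*|\ge1$. An explicit linear map $\pi$, computable in $O(D^2)$ operations, satisfies $\pi(X^*)=v$ and $\|\pi\|\,|X^*|\le2|v|$.*

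In particular, solving (4) to relative error $1/4$ gives $v$ to relative error $1/2$.

The idea is to arrange $v$ as a square matrix and to apply $A$ using few left and right multiplications. Let $h$ be the least positive integer with $2^{2h^2}\ge4N$, and put

$$q=2^h,\qquad d=q^h.$$

Then $h=O(\sqrt{\log N})$ and $2\sqrt N\le d\le2^{O(h)}\sqrt N$. We identify $\mathbb R^{d^2}$ with the $d\times d$ matrices, read row by row.

**Definition 7** *A program is a list of matrices $Z_0,\dots,Z_p$, each with $d$ columns, in which every $Z_a$ with $a\ge1$ is a sum of terms $LZ_{a'}R$ with $a'<a$ and fixed $L,R$. It computes the map $Z_0\mapsto Z_p$. Its length is the total number of terms, and its width is the largest number of rows of any $Z_a$.*

*For $a'\le a$, let $G_{aa'}$ send a perturbation added to $Z_{a'}$ to the resulting change in $Z_a$. The program has gain at most $\Gamma$ if all $L$, $R$ and $G_{aa'}$ have norm at most $\Gamma$.*

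Bounds on the gain multiply when programs are composed. They add when programs are added or subtracted.

### 3.1 Entrywise Products

An entrywise product with a general matrix needs $d$ terms when written as a single sum $\sum LZR$. A program needs far fewer.

That one matrix product contains almost $d^2$ independent scalar products goes back to Strassen (1987). Its combinatorial form is the construction of Ruzsa and Szemerédi (1978), which uses the digit vectors of Behrend (1946). We use the same quadratic identity, and also carry out the rearrangement of the entries with few terms.

**Lemma 8** *Let $E$ be a $d\times d$ matrix with entries in $[-1,1]$. Then $Z\mapsto E\circ Z$ has a program of length $2hq+3$, width at most $hq^3d$ and gain at most $d$.*

**Proof** Index rows and columns by the integer vectors in $\mathcal I=\{0,\dots,q-1\}^h$, and let $[i\,|\,j]$ be the matrix with a single $1$ in position $(i,j)$. The intermediate matrices have rows indexed by pairs $(k,r)$, where $k\in\{0,\dots,2q-1\}^h$ and $r$ is a counter modulo $hq^2$. There are $hq^3d$ such pairs. Apply the following linear maps in order.

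1. Send $[i\,|\,j]$ to $[i,|i|^2\,|\,j]$.
2. For $a=1,\dots,h$, add $j_a$ to $k_a$ modulo $2q$.
3. Send $[k,r\,|\,j]$ to
$$\sum_{i'\in\mathcal I:\ k-i'\in\mathcal I}E_{i',\,k-i'}\ \big[i',\ r+|i'|^2-2i'\cdot k\ \big|\ j\big].$$
4. For $a=1,\dots,h$, send $[k,r\,|\,j]$ to $[k,r+2k_aj_a\,|\,j]$.
5. Send $[k,r\,|\,j]$ to $[k\,|\,j]$ if $r=0$ and $k\in\mathcal I$, and to zero otherwise.

Maps 1, 3 and 5 do not depend on $j$, so each is one left multiplication. Each of the $2h$ maps in 2 and 4 has the form $Z\mapsto\sum_{t=0}^{q-1}L_tZ\Pi_t$. Here $L_t$ permutes the rows and $\Pi_t$ keeps the columns with $j_a=t$. This gives the stated length.

The maps in 2 and 4 permute entries, and those in 1 and 5 have norm one. The matrix in 3 has at most $d$ nonzero entries in each row and column, so its norm is at most $d$. This gives the gain.

Now follow $[i\,|\,j]$. After 2 we have $k=i+j$, with no reduction modulo $2q$. After 4, the counter in the summand indexed by $i'$ is

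$$|i|^2+|i'|^2-2i'\cdot(i+j)+2i'\cdot j=|i-i'|^2.$$

This integer is less than $hq^2$. Hence only $i'=i$ survives 5, and its coefficient is $E_{ij}$. ■

### 3.2 Sparse Matrices

We use the routing theorem of Beneš (1965) and Waksman (1968). Every permutation of $\{0,1\}^k$ is a product of $2k-1$ layers, each of which exchanges some of the pairs that differ in one fixed bit. The layers can be found in $O(k2^k)$ operations.

**Lemma 9** *Every $d^2\times d^2$ matrix with at most $d^2$ nonzero entries, all in $[-1,1]$, has a program of length $O(h^3q)$, width at most $hq^3d$ and gain $d^{O(1)}$. The program can be written down in $2^{O(h)}d^2$ operations.*

**Proof** Call a matrix *simple* if its entries lie in $[-1,1]$ and each row and column has at most one nonzero entry. A simple matrix is a permutation followed by an entrywise product.

Positions are strings of $2h^2$ bits, so the permutation has $O(h^2)$ layers. Each layer has the form

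$$Z\mapsto E\circ Z+E'\circ\phi(Z),$$

where $E,E'$ are complementary zero-one matrices and $\phi$ flips one bit of the position. The map $\phi$ is one left or right multiplication. By Lemma 8, a layer has length $O(hq)$ and gain $O(d)$.

A perturbation grows by a factor $O(d)$ before it leaves the layer in which it was introduced. Complete layers are permutations and preserve its norm. It grows by another factor $O(d)$ inside the layer, or the final entrywise product, in which it is observed. So a simple matrix has a program of length $O(h^3q)$ and gain $O(d^2)$.

For a general matrix, list the nonzero entries column by column. Let $S_{\rm col}$ send a vector to the list of the coordinates that these entries multiply, padded with zeros. Each coordinate that occurs fills one consecutive run of the list. Hence

$$S_{\rm col}=\Omega(M_1-M_2),$$

where $\Omega$ takes prefix sums, $M_1$ places each such coordinate at the start of its run, and $M_2$ places it just after the end of its run if that position exists. Both $M_1$ and $M_2$ are simple.

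Listing the entries row by row gives $S_{\rm row}=\Omega(M_3-M_4)$ in the same way. The given matrix equals $S_{\rm row}^TM_0S_{\rm col}$, where the simple matrix $M_0$ converts one ordering into the other and multiplies by the entries.

Finally,

$$(\Omega Z)_{ij}=\sum_{i'<i}\sum_{j'}Z_{i'j'}+\sum_{j'\le j}Z_{ij'}.$$

Thus $\Omega$ and $\Omega^T$ have two terms each, with factors of norm at most $d$. We have combined a bounded number of programs of gain $d^{O(1)}$. Their coefficients are $2^{O(h)}$ explicit matrices of order at most $2^{O(h)}d$. ■

### 3.3 Three Terms

**Proof of Theorem 6.** There are three steps.

*Step 1. Move $b$ into the matrix.* Define the $d^2\times d^2$ matrix

$$\tilde A=\begin{pmatrix}A&0&-b\\0&I&0\\0&0&1\end{pmatrix}.$$

It sends $\tilde v=(v,0,1)$ to the last coordinate vector. As a $d\times d$ matrix, that vector is $e_de_d^T$. We have $\|\tilde A^{-1}\|\le2N^c$. Also $|v|\ge1$, so $|\tilde v|^2\le2|v|^2$.

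Lemma 9 applies to $(\tilde A-I)/2$, which has at most $3N$ nonzero entries. So $\tilde A$ has a program $Z_0,\dots,Z_p$ of length $2^{O(h)}$, with a known bound $\Gamma\le\mathrm{poly}$ on its gain.

*Step 2. Stack the program.* Put $\Lambda=(p+1)\Gamma$. Regard $Z_0,\dots,Z_p$ and one more matrix $Z_{\rm out}$ as unknowns in

$$Z_p=e_de_d^T,\qquad Z_a-\sum LZ_{a'}R=0\quad(1\le a\le p),\qquad Z_{\rm out}-\Lambda Z_0=0.\tag{5}$$

The middle equations are the instructions of the program. With arbitrary right sides $E_0,E_1,\dots,E_p,E_{\rm out}$, the unique solution is

$$Z_0=\tilde A^{-1}\Big(E_0-\sum_{a=1}^pG_{pa}E_a\Big),\qquad Z_a=G_{a0}Z_0+\sum_{a'=1}^aG_{aa'}E_{a'},\qquad Z_{\rm out}=\Lambda Z_0+E_{\rm out}.$$

So the inverse of the system has norm at most $\mathrm{poly}$.

Stack the unknowns vertically into one matrix $\mathbf Z$. After adding and subtracting $\mathbf Z$, system (5) reads

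$$\mathbf Z+\sum_{t=1}^TL_t'\mathbf ZR_t'=E_*,\tag{6}$$

where $T=2^{O(h)}$ and $E_*$ has a single nonzero entry, equal to one. Make $\mathbf Z$ square by adding columns, and pad $E_*$ and each $R'_t$ with zeros. The left side of (6) is the identity on the new columns, so the bound on the inverse persists.

The solution $\mathbf Z^*$ has $Z_0=\tilde v$ and $Z_{\rm out}=\Lambda\tilde v$, and

$$1\le|\mathbf Z^*|^2\le\big((p+1)\Gamma^2+\Lambda^2\big)|\tilde v|^2\le4\Lambda^2|v|^2.$$

*Step 3. Copy the unknown along a diagonal.* We use a shift to encode many matrices in two, in the spirit of Gelfand and Ponomarev (1969). Let $X=(X_{ij})_{i,j=1}^T$ have blocks of the size of $\mathbf Z$.

Let $J$ be the lower block shift, and put $L_2=-J$ and $R_2=J^T$. Let $L_3$ have first block row $(L_1',\dots,L_T')$, and let $R_3$ have first block column $(R'_1;\dots;R'_T)$. Their other blocks are zero. Place $E_*$ in block $(1,1)$ of the right side, and zeros elsewhere. With $X_{ij}=0$ when $i=0$ or $j=0$,

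$$\mathcal M(X)_{ij}=X_{ij}-X_{i-1,j-1}\quad\text{for }(i,j)\ne(1,1),\qquad\mathcal M(X)_{11}=X_{11}+\sum_{i,j}L_i'X_{ij}R_j'.$$

Consider $\mathcal M(X)=E$ for an arbitrary $E$. The equations outside block $(1,1)$ say that $X=I_T\otimes X_{11}+X'$. Here $X'$ consists of partial sums of the blocks of $E$ along diagonals, with $E_{11}$ omitted, so $|X'|\le T|E|$. The remaining equation is (6) for $X_{11}$, with right side $E_{11}-\sum_{i,j}L_i'X'_{ij}R_j'$. This proves property 1.

It also shows that $X^*=I_T\otimes\mathbf Z^*$. Let $\pi$ average the diagonal blocks, extract the entries of $Z_{\rm out}$ that correspond to $v$, and divide by $\Lambda$. Then $\pi(X^*)=v$, $\|\pi\|=1/(\Lambda\sqrt T)$ and $1\le|X^*|\le2\Lambda\sqrt T|v|$. This proves property 2.

The order satisfies $d\le D\le2^{O(h)}d$, and the construction costs $2^{O(h)}d^2=N^{1+o(1)}$. ■

## 4. Lower Bound

We consider kernels on the unit ball of the form

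$$K(x,u)=\gamma(x)\gamma(u)\sum_{j\ge0}a_j(x\cdot u)^j,\qquad a_1=1,\quad0\le a_j\le1/j!,\tag{7}$$

where $\gamma(x)=1$ or $\gamma(x)=e^{-|x|^2/2}$. These include the linear kernel used in the code of Mukherjee and Zhou, the polynomial kernels $(1+x\cdot u/p)^p$, and the Gaussian kernel $e^{-|x-u|^2/2}$.

**Theorem 10** *For every $c$ there is $C$ with the following property. Let $K$ have the form (7). From an $(N,c)$-system with $N$ sufficiently large one can construct, in $N^{1+o(1)}$ operations, an instance of (1) with $m=N^{1/2+o(1)}$ and*

$$n\le m,\qquad B\le C\log m,\qquad\chi\le m^C.\tag{8}$$

*From any $1/5$-solution of this instance one can solve the system to relative error $1/2$ in $O(m^\omega)$ further operations.*

The sample consists of six tight clusters, and pairs from different clusters have negligible weight. Each of five clusters imposes a one-term matrix equation on the Jacobian of $\vec f$ at the origin. Together these equations are equivalent to (4). The remaining cluster controls $\vec f(0)$.

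### 4.1 The Sample

Take equation (4), with $L_1=R_1=I$. Let $p_1,p_2,p_3$ be the coordinate vectors of $\mathbb R^3$, and let $p_4=(1,1,1)^T/\sqrt3$. Put

$$P_a=(I_3-p_ap_a^T)\otimes I_D,\qquad Q_a=p_a\otimes I_D\qquad(1\le a\le4).$$

Let $P_5$ be the block row $(L_1,L_2,L_3)$ and $Q_5$ the block column $(R_1;R_2;R_3)$. For $W\in\mathbb R^{3D\times3D}$ consider

$$P_aWQ_a=0\quad(1\le a\le4),\qquad P_5WQ_5=ge^T.\tag{9}$$

The matrix $W^*=I_3\otimes X^*$ solves (9).

Conversely, suppose that all five equations hold with error at most $\zeta$. The first three bound the off-diagonal blocks of $W$. The fourth bounds the differences between its block row sums. Hence $|W-I_3\otimes W_{11}|=O(\zeta)$. The fifth then gives $|\mathcal M(W_{11})-ge^T|\le\mathrm{poly}\cdot\zeta$. By Theorem 6,

$$|W-W^*|\le\mathrm{poly}\cdot\zeta.\tag{10}$$

Write $\mathbb R^n=\mathbb R^{3D}\oplus\mathbb R^{3D}\oplus\mathbb R^4$. Each cluster has a center, some *left vectors* in the first summand, and some *right vectors* in the second.

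| Cluster | Center | Left vectors | Right vectors |
|---|---|---|---|
| $0$ | the origin | all coordinate vectors | none |
| $a=1,\dots,4$ | the $a$-th coordinate vector of $\mathbb R^4$ | rows of $P_a$ | columns of $Q_a$ |
| $5$ | $Q_5e/\lvert Q_5e\rvert$, in the second summand | rows of $P_5$ | columns of $Q_5$, omitting the one indexed by $e$ |

Since $R_1=I$, we have $1\le|Q_5e|\le\mathrm{poly}$. Choose $\eta>0$ with $1/\eta\le\mathrm{poly}$ such that $\eta$ times any left or right vector has length at most $1/N$.

A cluster with center $o$ consists of the points $o$, $o+\eta l$ and $o+\eta r$, where $l$ and $r$ run over its left and right vectors. Repetitions are kept. In cluster 5, the point built from the $u$-th row of $P_5$ has label $\eta g_u/|Q_5e|$. All other labels are zero.

Call the points $\xi_i$ and the labels $\upsilon_i$. There are $m=21D+5$ points in dimension $n=6D+4$. Distances are at most $2/N$ within a cluster and lie in $[1/2,2]$ between clusters.

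For $\alpha\in\mathbb R^n$ and $F\in\mathbb R^{n\times n}$ define

$$\mathcal E_{ij}(\alpha,F)=\upsilon_i-\upsilon_j+(\xi_j-\xi_i)\cdot(\alpha+F\xi_i).$$

Let $F_{12}$ be the block of $F$ that maps the second summand to the first. Let $F^*$ have $F^*_{12}=W^*$ and all other blocks zero. Then $1\le|F^*|\le\mathrm{poly}$.

**Lemma 11** *If $i$ and $j$ lie in the same cluster, then $\mathcal E_{ij}(0,F^*)=0$. Conversely, if $|\mathcal E_{ij}(\alpha,F)|\le\zeta$ for all such pairs, then $|F_{12}-W^*|\le\mathrm{poly}\cdot\zeta$.*

**Proof** By (9), $l\cdot W^*r=0$ for left and right vectors of the same cluster. Also $\eta\,l\cdot F^*o$ is the label of $o+\eta l$. The range of $F^*$ lies in the first summand, in which no center has a component. Hence $\xi_j\cdot F^*\xi_i=\upsilon_j$ for all $i,j$ in one cluster. This gives the first statement.

For the converse, cluster 0 shows that each coordinate of $\alpha$ in the first summand has absolute value at most $\zeta/\eta$. In any other cluster let $\xi_k=o$, $\xi_j=o+\eta l$ and $\xi_i=o+\eta r$. Then

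$$\mathcal E_{ij}-\mathcal E_{ik}-\mathcal E_{kj}=\eta^2\,l\cdot F_{12}r.$$

This controls every entry of (9) at $W=F_{12}$, except for the column of the last equation indexed by $e$. For that column, take $l$ to be the $u$-th row of $P_5$ and use

$$\mathcal E_{kj}=\eta\,l\cdot\alpha+\frac{\eta}{|Q_5e|}\big(l\cdot F_{12}Q_5e-g_u\big).$$

Thus $F_{12}$ satisfies (9) with error at most $\mathrm{poly}\cdot\zeta$, and (10) applies. ■

### 4.2 The Minimizer

We need two properties of the kernels (7).

**Lemma 12** *Let $K$ have the form (7), and let $F$ be the Jacobian of $\vec f\in\mathcal H_K^n$ at the origin. For a matrix $F'$ put $\vec f_{F'}(x)=\gamma(x)F'x$. Then $\vec f_{F'}\in\mathcal H_K^n$, and*

$$\langle\vec f,\vec f_{F'}\rangle_K=\operatorname{tr}(F^TF'),\qquad|\vec f(x)-\vec f(0)-Fx|\le2|x|^2\|\vec f\|_K\quad(|x|\le1).$$

*In particular $\|\vec f_{F'}\|_K=|F'|$ and $|F|\le\|\vec f\|_K$.*

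**Proof** The elements of $\mathcal H_K$ are the functions $\gamma(x)\sum_{j:\,a_j>0}\sqrt{a_j}\langle\beta_j,x^{\otimes j}\rangle$ with symmetric tensors $\beta_j$. The squared norm of such a function is $\sum_j|\beta_j|^2$, and its gradient at the origin is $\beta_1$. This gives the first identity.

For the second, apply the Cauchy–Schwarz inequality to each component. Since $|1-\gamma(x)|\le|x|^2/2$,

$$(1-\gamma(x))^2(a_0+|x|^2)+\gamma(x)^2\sum_{j\ge2}a_j|x|^{2j}\le2|x|^4.\qquad■$$

**Proof of Theorem 10.** Let $k=O(\log N)$ be a positive integer, to be chosen below, and let $\tau=e^{-k}$. The factors $\mathrm{poly}$ in this proof do not depend on $k$. Define the instance by

$$x_i=\tau\xi_i,\qquad y_i=\tau^2\upsilon_i,\qquad s=\frac{\tau}{4\sqrt k},\qquad\mu=\tau^5.$$

Then $w_{ij}=\exp(-8k|\xi_i-\xi_j|^2)$. For large $N$ this is at least $1/2$ within clusters and at most $\tau^2$ between clusters.

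By Lemma 12, the objective (1) divided by $\tau^4$ is

$$\mathcal J(\vec f)=\frac1{m^2}\sum_{i,j}w_{ij}\Big(\mathcal E_{ij}\big(\vec f(0)/\tau,F\big)+O(\tau\|\vec f\|_K)\Big)^2+\tau\|\vec f\|_K^2,$$

where $F$ is the Jacobian of $\vec f$ at the origin and the implied constant is absolute.

Take $\vec f^*=\vec f_{F^*}$. The numbers $\mathcal E_{ij}(0,F^*)$ vanish within clusters and are bounded by $\mathrm{poly}$ between clusters. Hence

$$\mathcal J(\vec f_{\mathbf z,\lambda})\le\mathcal J(\vec f^*)\le\tau|F^*|^2+\mathrm{poly}\cdot\tau^2.$$

Now let $F$ be the Jacobian of $\vec f_{\mathbf z,\lambda}$ at the origin. The penalty term gives

$$\|\vec f_{\mathbf z,\lambda}\|_K^2\le|F^*|^2+\mathrm{poly}\cdot\tau.$$

The loss term then gives $|\mathcal E_{ij}(\vec f_{\mathbf z,\lambda}(0)/\tau,F)|\le\mathrm{poly}\cdot\sqrt\tau$ within clusters. By Lemma 11, $|F_{12}-W^*|\le\mathrm{poly}\cdot\sqrt\tau$. Using Lemma 12 once more,

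$$\|\vec f_{\mathbf z,\lambda}-\vec f^*\|_K^2=\|\vec f_{\mathbf z,\lambda}\|_K^2-|F^*|^2-2\operatorname{tr}\big((F_{12}-W^*)^TW^*\big)\le\mathrm{poly}\cdot\sqrt\tau.$$

Taking $k$ to be a sufficiently large constant multiple of $\lceil\log N\rceil$, we obtain

$$\|\vec f_{\mathbf z,\lambda}-\vec f^*\|_K\le1/N.\tag{11}$$

Since $B\le64k$, $\chi=O(\tau^{-3})$ and $m\ge\sqrt N$, the instance satisfies (8) with $C$ depending only on $c$.

Let $\vec g=\sum_ic_iK_{x_i}$ be a $1/5$-solution. By (11) and $|F^*|\ge1$, we have $\|\vec g-\vec f^*\|_K\le|F^*|/4$ for $N\ge24$. The Jacobian of $\vec g$ at the origin is $\sum_i\gamma(x_i)c_ix_i^T$, which is one matrix product. By Lemma 12 its $(1,2)$ block is within $\sqrt3|X^*|/4$ of $I_3\otimes X^*$.

The average $\hat X$ of the three diagonal blocks of that matrix satisfies $|\hat X-X^*|\le|X^*|/4$. Theorem 6 now gives $|\pi(\hat X)-v|\le|v|/2$. ■

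### 4.3 Separable Methods and Variable Selection

**Corollary 13** *Let $K$ have the form (7), let $0<\delta\le1$, and let $c,C$ be as in Theorem 10. Suppose an algorithm finds $1/5$-solutions of all instances satisfying (8) in $O(m^{4-\delta})$ operations. Then all $(N,c)$-systems can be solved to relative error $\varepsilon\in(0,1)$ in $N^{2-\delta/2+o(1)}\log(2/\varepsilon)$ operations.*

*Consequently, under (H), for every such $\delta$ there is $C$ for which no such algorithm exists.*

**Proof** By Theorem 10, relative error $1/2$ costs $N^{2-\delta/2+o(1)}$. Given an approximation $\hat v\ne v$, apply this to the normalized residual $b-A\hat v$, rescale the result, and add it to $\hat v$. Each repetition halves the error. For the last statement, take the value of $c$ that (H) provides for $\delta/4$. ■

This applies to the question of Mukherjee and Zhou. Call a *sweep* any step that sets up and solves one system of order $m$ for each component, at cost $O(m^\omega)$ per component. For $n\le m$, a sweep costs $O(m^{3.38})$.

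A method that solved (1) in a bounded number of sweeps would therefore solve all polynomially conditioned sparse systems in $N^{1.69+o(1)}$ operations. Under (H), even $m^{0.6}$ sweeps do not suffice in the worst case. This remains true after any change of coordinates or other preprocessing that costs $O(m^{3.98})$.

One might hope to rank the variables without computing the estimator. The construction limits this as well.

**Proposition 14** *Let $K$ have the form (7). Consider an $(N,c)$-system, with $N$ sufficiently large, in which the larger of $|v_1|,|v_2|$ is at least $N^{-c}$ and at least twice the smaller. In $N^{1+o(1)}$ operations one can construct an instance of (1) whose top-ranked variable determines which of the two is larger. The instance has $m=N^{1/2+o(1)}$ and satisfies (8) for some $C=C(c)$.*

**Proof** Replace the last equation of (5) by

$$Z_{\rm out}=\Lambda\big(e_1e_1^TZ_0e_1e_1^T+e_2e_1^TZ_0e_2e_2^T\big),\qquad\Lambda=4\Gamma N^{2c}.$$

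Property 1 of Theorem 6, the bound $|X^*|\ge1$ and the proof of (11) are unchanged.

The first two rows of $Z_{\rm out}$ have norms $\Lambda|v_1|$ and $\Lambda|v_2|$. Every other row of $\mathbf Z^*$ has norm at most $2\Gamma N^c$. So the larger of these two rows has norm at least $4$, and at least twice that of any other row.

The nonzero rows of $F^*$ are copies of the rows of $\mathbf Z^*$ in known positions. The norm $\|f^*_\ell\|_K$ is the norm of row $\ell$ of $F^*$. By (11), any top-ranked variable indexes a copy of the larger row. ■

## 5. Discussion

For polynomially conditioned problems with $n\le m$, the estimator (1) is nearly separable when its weights differ by a factor $m^{o(1)}$. When they may differ by a large power of $m$, it can encode any polynomially conditioned sparse system with $m^{2-o(1)}$ nonzero entries. Several questions remain.

1. **The exponent.** The lower bound depends on (H), and we do not prove an unconditional one. Under (H), the worst-case exponent lies between $4$ and $2+\omega$. The two meet if matrix multiplication has exponent $2$.

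2. **The transition.** For $B=\beta\log m$, Theorem 5 gives the exponent $\omega+\min\{2,\beta/4\}$. We have not optimized the constant in Theorem 10, and the best exponent as a function of $\beta$ is unknown.

3. **Typical samples.** The hard samples are clustered. For nonlinear kernels they also lie in a region that is small compared with the scale of the kernel. Our results do not exclude faster methods for samples from a regular density, or for other estimators with the same statistical accuracy.

4. **Few variables.** The construction has $n$ proportional to $m$. The complexity of (1) when $n$ is a small power of $m$ is open.
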